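\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\dw}{d_{\mathrm{W}}}
\newcommand{\Ss}{\mathsf{S}}

\title[Lack of order amongst particle approximations]{On the lack of order amongst particle approximations of MCMCs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Andrieu and Vihola showed that averaging more estimators always improves a pseudo-marginal algorithm, because averages decrease in the convex order. We ask how much of this survives when the average is replaced by a bootstrap particle filter with $N$ particles and multinomial resampling. Our main result is a universality theorem. Given any continuous family $\{Q^s\}_{s\in[1,L]}$ of unit mean laws on $[0,\infty)$, for all large $n$ there is a finite hidden Markov model, of size and horizon independent of $n$, whose normalised likelihood estimator has law within a prescribed distance of $Q^{N/n}$ for every $N\in[n,Ln]$. The acceptance rate can therefore follow any continuous curve below that of the marginal algorithm. We also determine, up to closure, all possible sequences of relative variances for each horizon, and all possible sequences of asymptotic variances of the independence sampler which proposes from the target. Finally, one order does hold when the numbers of particles are fixed and the model varies, and its direction is the unexpected one: if $N$ particles give an asymptotically exact estimator then so do fewer, whereas $N+1$ particles may give a vanishing acceptance rate.
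\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $\pi$ be a probability distribution on a measurable space $\mathsf X$, and let $P$ be the Metropolis--Hastings kernel with target $\pi$, proposal $q$ and acceptance ratio $r(x,y)$. Suppose that the density of $\pi$ at $x$ is only available multiplied by a non-negative weight of law $Q_x$ and unit mean. The pseudo-marginal algorithm \cite{beaumont,AR} stores the weight along with the state. From $(x,w)$ it draws $y\sim q(x,\cdot)$ and $u\sim Q_y$, and moves to $(y,u)$ with probability $\min\{1,r(x,y)u/w\}$. Its kernel $\tilde P$ is reversible with respect to $\pi(\ud x)Q_x(\ud w)w$, which has $\pi$ as a marginal.

We shall mostly use two measures of performance. The first is the acceptance rate
\begin{equation}\label{eq:alpha}
\alpha(\tilde P):=\int\pi(\ud x)q(x,\ud y)\,\E\min\{W,r(x,y)U\},
\end{equation}
where $W\sim Q_x$ and $U\sim Q_y$ are independent. The second is the asymptotic variance $\var(f,\tilde P):=\lim_k k^{-1}\var\big(\sum_{i=1}^kf(X_i)\big)$ of $f\in L^2(\pi)$ along the stationary chain. Weights equal to one give $\alpha(P)$ and $\var(f,P)$.

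Andrieu and Vihola \cite[Theorem 10]{AV} proved that both measures improve when the weights decrease in the convex order. Their first application concerns averages, and it was complemented by bounds in the opposite direction by Sherlock, Thiery and Lee.

\begin{thm}[{\cite[Corollary 31]{AV}, \cite[Theorem 1 and Remark 1]{STL}}]\label{thm:known}
Let $\tilde P_N$ use the average of $N$ independent copies of a given weight. For $n\le N$ and $f\in L^2(\pi)$, with $V_N:=\var(f,\tilde P_N)+\var_\pi(f)$,
\[
\alpha(\tilde P_n)\le\alpha(\tilde P_N)\le\frac Nn\,\alpha(\tilde P_n)
\qquad\text{and}\qquad V_N\le V_n\le\frac Nn\,V_N .
\]
\end{thm}

No assumption on the model is needed. As noted in \cite[Section 6.1]{AV}, such monotonicity supports adaptive schemes which adjust $N$ until a given acceptance rate is reached.

In many applications, however, the weight comes from a particle filter with $N$ particles. This is the particle marginal Metropolis--Hastings (PMMH) algorithm \cite{ADH}. It is natural to ask whether Theorem \ref{thm:known} extends to PMMH, perhaps with a weaker stochastic order, with a constant factor, or for well separated values of $n$ and $N$.

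We show that it does not, by describing what can happen instead. For large numbers of particles, the law of the weight can approximate an arbitrary continuous function of $N/n$ on any range $n\le N\le Ln$ (Theorem \ref{thm:law}). The idea is that resampling can carry out Boolean computations without disturbing the likelihood estimator. We use this to build a filter which estimates its own number of particles, and then generates the noise prescribed for that number. For the independence sampler with proposal $\pi$, the sequence $\var(f,\tilde P_N)$ is, up to closure, subject only to the two constraints of being at least $\var(f,P)$ and converging to it (Theorem \ref{thm:var}). With fixed numbers of particles there is a genuine restriction on the laws, but it protects the user who removes particles (Theorem \ref{thm:exact}).

The closest earlier result is the formula of C\'erou, Del Moral and Guyader \cite{CDG} for the second moment of the estimator, which is used in \cite[Section 4]{STL} to explain why a particle filter may improve much faster than an average. Theorem \ref{thm:var}(a) is a converse to it. The usual tuning rules \cite{Pitt,DPDK,STRR} assume a log-normal weight whose logarithm has variance proportional to $1/N$, which is justified for stable models in \cite{BDD}; see \cite{Sherlock} for bounds and rules based on the second moment. These results concern well behaved models and do not conflict with ours. In variational inference the convex order plays the same role for averages \cite{MF}, and it has been observed that resampling can hurt when the proposal is already close to the posterior \cite{LDS}. This observation is the starting point of Example \ref{ex:simple}. We are not aware of earlier results describing the possible dependence on $N$.

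Section \ref{sec:simple} introduces the particle filter and gives a two-state example. The main results are stated in Section \ref{sec:main} and proved in Sections \ref{sec:program} and \ref{sec:genealogy}. Section \ref{sec:applications} draws consequences for tuning and treats other resampling schemes, and Section \ref{sec:discussion} discusses the limits of the constructions.

\section{Particle filters and a simple example}\label{sec:simple}

\begin{defn}
A \emph{model} with horizon $T$ consists of a finite set $\Ss$, a distribution $M_1$ and Markov kernels $M_2,\dots,M_T$ on $\Ss$, and potentials $G_1,\dots,G_T:\Ss\to(0,\infty)$. Its likelihood is $Z:=\E\prod_{t=1}^TG_t(\zeta_t)$, where $\zeta$ is the Markov chain defined by $M_1,\dots,M_T$.
\end{defn}

\begin{alg}[Bootstrap particle filter]\label{alg:pf}
Draw $\xi_1^1,\dots,\xi_1^N$ independently from $M_1$. For $t=1,\dots,T-1$, and independently for $i=1,\dots,N$:
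\begin{enumerate}[label=(\alph*)]
\item choose a parent $j$ with probability proportional to $G_t(\xi_t^j)$;
\item draw $\xi_{t+1}^i\sim M_{t+1}(\xi_t^j,\cdot)$.
\end{enumerate}
With $\hat Z_t:=\prod_{u=1}^tN^{-1}\sum_{i=1}^NG_u(\xi_u^i)$, return $\hat Z_T$.
\end{alg}

The weight $W_N:=\hat Z_T/Z$ has unit mean \cite{DM}. From now on $Q_N$ denotes its law, and $\tilde P_N$ is the pseudo-marginal kernel with $Q_x=Q_N$ for all $x$.

This is an instance of PMMH. Multiplying the potentials by constants does not change $W_N$, so we may assume $G_t\le1$ and read $G_t(z)$ as the probability of the $t$th observation in a hidden Markov model with binary observations. The constants may depend on the parameter $x$, and $\pi$ is the resulting posterior.

\begin{example}\label{ex:simple}
Let $\Ss=\{-1,1\}$ and $T=k+1$. Take $M_1$ uniform, $M_t$ the identity for $t\ge2$, and
\[
G_1=\dots=G_{k-1}=1,\qquad G_k(z)=1+z/2,\qquad G_{k+1}=1/G_k .
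\]
Then $Z=1$. If $\bar\xi_t$ is the mean of the particles at time $t$, the estimator is $Y=\frac43(1+\bar\xi_k/2)(1-\bar\xi_{k+1}/2)\le3$. Given the past, the particles at time $k+1$ are independent signs with mean $(\bar\xi_k+1/2)/(1+\bar\xi_k/2)$. So $Y$ has conditional mean one and conditional variance $(1-\bar\xi_k^2)/(3N)$. The initial sampling gives $\E(1-\bar\xi_1^2)=1-1/N$, and each resampling with equal weights contributes another such factor, as in the Wright--Fisher model. Hence
\[
\var(Y)=\frac1{3N}\Big(1-\frac1N\Big)^k,\qquad
\E\sqrt Y=1-\tfrac12\E\big(1-\sqrt Y\big)^2\le1-\frac{\var(Y)}{16}.
\]

Fix $n\ge1$ and $\theta\in\big(1-\frac1n,1-\frac1{n+1}\big)$. Concatenate $J=\lceil\theta^{-k}\rceil$ copies of this model, redrawing the state uniformly at the start of each. Then $W_N$ is a product of $J$ independent copies of $Y$. As $k\to\infty$, $J\var(Y)$ tends to $0$ if $N\le n$ and to $\infty$ if $N>n$. Therefore
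\begin{equation}\label{eq:cliff}
\var(W_N)\to0\quad\text{for }N\le n,\qquad \E\sqrt{W_N}\to0\quad\text{for }N>n .
\end{equation}
\end{example}

The two non-constant potentials create noise only if both states are present in the population. A small population has lost its diversity by then, and is immune.

\section{Main results: Prescribing the effect of the number of particles}\label{sec:main}

Let $\mathcal Q$ be the set of laws on $[0,\infty)$ with unit mean, equipped with the Wasserstein distance $\dw(Q,Q'):=\inf\{\E|W-W'|:W\sim Q,\ W'\sim Q'\}$. Within $\mathcal Q$, convergence in $\dw$ is equivalent to weak convergence.

\begin{thm}\label{thm:law}
Let $L>1$, let $s\mapsto Q^s$ be a continuous map from $[1,L]$ to $\mathcal Q$, and let $\eta>0$. There exist a finite set $\Ss$ and a horizon $T$ such that, for every sufficiently large $n$, some model on $\Ss$ with horizon $T$ satisfies
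\[
\dw\big(Q_N,Q^{N/n}\big)\le\eta\qquad\text{for all integers }N\in[n,Ln].
\]
\end{thm}

For instance, in a single model the weight can be almost constant with $n$ particles, almost log-normal with $2n$, nearly always close to zero with $3n$, and almost constant again with $4n$. Any finite list of laws can be interpolated continuously. So no proper closed subset of $\mathcal Q^2$ contains $(Q_n,Q_{2n})$ for all models and all large $n$, and the same is true with any larger integer in place of $2$.

\begin{rem}
The particles never move in our construction. For given $n$, however, the laws $Q_N$ depend continuously on the kernels and the potentials. The conclusion therefore holds on an open set of models, which includes models whose transition probabilities are all positive.
\end{rem}

The distance $\dw$ controls acceptance rates but not second moments, so asymptotic variances need a separate result. It follows from \cite{CDG}, as recorded in \cite[Section 4]{STL}, that every model with horizon $T$ has coefficients $C_1,\dots,C_T\ge0$ such that
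\begin{equation}\label{eq:bernstein}
\var(W_N)=\sum_{j=1}^TC_j\Big(\frac1N\Big)^j\Big(1-\frac1N\Big)^{T-j}\qquad\text{for all }N\ge1 .
\end{equation}

\begin{thm}\label{thm:var}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For every $T\ge2$, $c\in[0,\infty)^T$ and $\eta>0$, there is a model with horizon $T$ such that $\max_j|C_j-c_j|\le\eta$ and $\sup_N\E|W_N-1|\le\eta$.
\item Let $q(x,\cdot)=\pi$ for all $x$, and let $0<\var_\pi(f)<\infty$. A real sequence $(v_N)_{N\ge1}$ is a uniform limit of sequences $\big(\var(f,\tilde P_N)\big)_{N\ge1}$ arising from models if and only if
\[
v_N\ge\var(f,P)\quad\text{for all }N\qquad\text{and}\qquad\lim_{N\to\infty}v_N=\var(f,P).
\]
\end{enumerate}
\end{thm}

Part (b) applies to consecutive and to small numbers of particles. Among $N\le10^6$, the asymptotic variance can be within one per cent of the marginal one when $N$ is prime, and a million times larger otherwise.

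One might expect Theorem \ref{thm:law} to hold for small $n$ as well. It does not. Given a sequence of models, whose state spaces and horizons may vary, call a fixed integer $N$ \emph{exact} if $W_N\to1$ in probability along the sequence.

\begin{thm}\label{thm:exact}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For every sequence of models, if $N$ is exact then so is every $n\le N$.
\item For every $n\ge1$ there is a sequence of two-state models with potentials in $[1/2,2]$ whose exact integers are $1,\dots,n$. Along this sequence, for any $\pi$ and $q$, we have $\alpha(\tilde P_N)\to\alpha(P)$ if $N\le n$. If $N>n$, then $\alpha(\tilde P_N)\to0$, and $\var(f,\tilde P_N)\to\infty$ whenever $0<\var_\pi(f)<\infty$.
\end{enumerate}
\end{thm}

\section{Proof of universality by programming the filter}\label{sec:program}

We first show that suitable potentials make the filter execute four elementary instructions, and then combine these instructions to produce the required laws. Computing with the presence and absence of species is a familiar idea for stochastic reaction networks \cite{SCWB}. Here the only interaction available is the normalisation of the resampling weights.

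\subsection{Static models}
We refer to the elements of $\Ss$ as labels. Given positive vectors of \emph{masses} $\gamma_1,\dots,\gamma_{T+1}$ on $\Ss$, with totals $|\gamma_t|$, consider the model
\[
M_1=\gamma_1/|\gamma_1|,\qquad M_t=\text{identity for }t\ge2,\qquad G_t=\gamma_{t+1}/\gamma_t .
\]
Its likelihood is $|\gamma_{T+1}|/|\gamma_1|$. Let $K_t(i)$ be the number of particles with label $i$ at time $t$. Put $R_0\equiv1$, $\hat Z_0=1$ and
\[
R_t(i):=\frac{K_t(i)}{\lambda_t(i)},\qquad\lambda_t(i):=\frac{N\gamma_t(i)}{|\gamma_1|\hat Z_{t-1}} .
\]
These definitions give $\sum_i\gamma_{t+1}(i)R_t(i)=|\gamma_1|\hat Z_t$ for $0\le t\le T$. Consequently
\begin{equation}\label{eq:static}
\lambda_t(i)=\frac{N\gamma_t(i)}{\sum_j\gamma_t(j)R_{t-1}(j)},\qquad
W_N=\sum_i\frac{\gamma_{T+1}(i)}{|\gamma_{T+1}|}R_T(i).
\end{equation}
Given the past, $K_t$ is multinomial with means $\lambda_t(i)R_{t-1}(i)$. Thus $(R_t)$ is a Markov chain, and each of its coordinates is a martingale with unit mean.

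We give $[0,\infty)$ the topology in which $0$ is isolated, so that convergence of $R_t$ keeps track of which labels are present. Suppose that $N\to\infty$, and condition on values of $R_{t-1}$ for which $R_{t-1}(i)\to\rho(i)$ and $\lambda_t(i)\to\lambda$. By Markov's inequality, the Poisson limit theorem and Chebyshev's inequality respectively,
\begin{equation}\label{eq:three}
R_t(i)\ \Longrightarrow\
\begin{cases}
0,&\lambda=0,\\
\mathrm{Poi}(\lambda\rho(i))/\lambda,&0<\lambda<\infty,\\
\rho(i),&\lambda=\infty.
\end{cases}
\end{equation}

\subsection{Four instructions}
There are two special labels, a reference $*$ and an output $o$. By default $\gamma_t(*)=1$ and every other label has mass $n^{-1/4}$. An \emph{instruction} overrides one or two of these values, as in the table below, where $\kappa\ge1$ does not depend on $n$. The last column defines its effect on a vector $\rho\in[0,\infty)^\Ss$, for a parameter $s\in[1,L]$. Coordinates which are not reassigned stay unchanged.

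\begin{center}\small
\begin{tabular}{lll}
\toprule
Instruction&Masses&Effect\\
\midrule
$\mathrm{Toss}(i)$&$\gamma_t(i)=n^{-1}$&$\rho(i)\leftarrow\mathrm{Poi}(s)/s$\\[2pt]
$\mathrm{Probe}(i)$&$\gamma_t(o)=n^{1/4}$, $\gamma_t(i)=n^{-3/4}$&if $\rho(o)>0$: $\rho(i)\leftarrow\mathrm{Poi}\big(s/\rho(o)\big)\rho(o)/s$\\[2pt]
$\mathrm{Kill}(i,j)$&$\gamma_t(i)=n^{1/2}$, $\gamma_t(j)=n^{-3/4}$&if $\rho(i)>0$: $\rho(j)\leftarrow0$\\[2pt]
$\mathrm{Shake}_\kappa(i)$&$\gamma_t(i)=n^{1/2}$, $\gamma_t(o)=\kappa n^{-1/2}$&if $\rho(i)=1$: $\rho(o)\leftarrow\mathrm{Poi}\big(s\kappa\rho(o)\big)/(s\kappa)$\\
\bottomrule
\end{tabular}
\end{center}

Here $i\notin\{*,o\}$ and $j\notin\{*,i\}$. We apply Toss and Probe only to \emph{fresh} labels, that is, labels not named in any earlier instruction. We apply Shake only when $\rho(i)\in\{0,1\}$ almost surely.

A \emph{program} is a finite list of instructions, started from $\rho\equiv1$. We write $\Pi^s\in\mathcal Q$ for the law of the final value of $\rho(o)$. A program of length $T$ determines $\gamma_1,\dots,\gamma_T$. We complete the model by setting $\gamma_{T+1}(o)=1$ and $\gamma_{T+1}(i)=1/n$ for $i\ne o$.

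\begin{lem}\label{lem:execute}
Fix a program. If $n\to\infty$ and $N/n\to s\in[1,L]$, then $\dw(Q_N,\Pi^s)\to0$.
\end{lem}

\begin{proof}
Consider the $t$th instruction, and condition on values $R_{t-1}\to\rho$, where $\rho(*)=1$ and $\rho$ satisfies the restrictions above. In particular $\rho(i)=1$ for a fresh label $i$. The denominator of $\lambda_t$ in \eqref{eq:static} is asymptotic to
\begin{itemize}
\item $n^{1/4}\rho(o)$ for Probe with $\rho(o)>0$,
\item $n^{1/2}\rho(i)$ for Kill or Shake with $\rho(i)>0$,
\item $1$ in all other cases.
\end{itemize}
It is always $O(n^{1/2})$, so $\lambda_t\to\infty$ for every label of mass at least $n^{-1/4}$. Exactly one label has a smaller mass. For this label the limit of $\lambda_t$ is $s$ in the case of Toss. For Probe, Kill and Shake the limit is respectively $s/\rho(o)$, $0$ and $s\kappa$ if the condition in the table holds, and $\infty$ if it does not.

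By \eqref{eq:three}, each coordinate of $R_t$ converges in law as the table prescribes. The convergence is joint, since at most one limit is random. As this holds for every sequence $R_{t-1}\to\rho$, induction and Skorokhod's representation theorem show that $R_T(o)\Rightarrow\Pi^s$. Finally $\E|W_N-R_T(o)|=O(1/n)$, by \eqref{eq:static} and because $\E R_T(i)=1$ for all $i$.
\end{proof}

Call the event that a tossed or probed label has become absent a \emph{coin}. Writing $R=\rho(o)$, a program can do the following.
\begin{enumerate}[label=(\roman*)]
\item Draw a new coin with probability $e^{-s}$, by Toss.
\item Draw a new coin with probability $e^{-s/R}$, read as $0$ if $R=0$, by Probe.
\item Replace $R$ by $\mathrm{Poi}(s\kappa R)/(s\kappa)$ if a given Boolean function of the earlier coins is true, and leave it unchanged otherwise.
\end{enumerate}
To see (iii), let $j$ be fresh. After $\mathrm{Kill}(i_1,j),\dots,\mathrm{Kill}(i_k,j)$ we have $\rho(j)=1$ if all of $i_1,\dots,i_k$ are absent, and $\rho(j)=0$ otherwise. This is a NOR gate which leaves its inputs intact. Every Boolean function can therefore be stored in a label with $\rho\in\{0,1\}$, to which we apply Shake.

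\subsection{Generating the noise}
The next lemma uses the Bernstein polynomial device from the theory of Bernoulli factories \cite{KO,NP}.

\begin{lem}\label{lem:factory}
Let $p=(p_1,\dots,p_J)$ be a continuous map from $[1,L]$ to the probability vectors. There are functions $I_m$ of $m$ independent coins of probability $e^{-s}$ such that $\PP(I_m=j)\to p_j(s)$ as $m\to\infty$, uniformly in $s$ and $j$.
\end{lem}

\begin{proof}
Write $p(s)=\tilde p(e^{-s})$, where $\tilde p$ is a continuous map from $[0,1]$ to the probability vectors. Split the $\binom mk$ outcomes with $k$ successes into $J$ groups, the size of the $j$th being within one of $\binom mk\tilde p_j(k/m)$. Let $I_m$ be the index of the group. Each outcome has probability at most $(1-e^{-L})^m$. Hence $\PP(I_m=j)$ is within $(m+1)(1-e^{-L})^m$ of the $m$th Bernstein polynomial of $\tilde p_j$ at $e^{-s}$, and these polynomials converge uniformly.
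\end{proof}

For $0<a<1<b$, let $\nu_{a,b}$ be the unit mean law on $\{a,b\}$. We generate it as in Skorokhod's embedding, by running a martingale until it leaves $(a,b)$. The program has to detect the exit from its coins.

\begin{lem}\label{lem:twopoint}
For $0<a<1<b$ and $\eta>0$ there is a program with $\dw(\Pi^s,\nu_{a,b})\le\eta$ for all $s\in[1,L]$.
\end{lem}

\begin{proof}
Let $\kappa$ be large, $\delta=1/\kappa<a/2$ and $k=\lceil\kappa^{3/2}\rceil$. Below, constants depend only on $a$, $b$ and $L$.

A \emph{test} draws $m$ coins of type (i) and $m$ of type (ii), with success frequencies $\hat u$ and $\hat v$. It says ``continue'' if $\hat u^{1/a}<\hat v<\hat u^{1/b}$, and ``stop'' otherwise. With the true probabilities in place of the frequencies, this condition reads $a<R<b$. Call a test \emph{wrong} if it says continue while $R\notin(a-\delta,b+\delta)$, or stop while $R\in[a+\delta,b-\delta]$. When $R$ is at distance at least $\delta$ from $\{a,b\}$, the number $e^{-s/R}$ is bounded away from $e^{-s/a}$ and $e^{-s/b}$, uniformly in $R$ and $s$. By Chebyshev's inequality we can thus choose $m$ so that a test is wrong with conditional probability at most $1/(k\kappa)$, whatever the values of $R$ and $s$.

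The program has $k$ rounds. Each round makes a test, and then applies (iii) if all tests so far have said continue. Let $Y_l$ be the value of $R$ after $l$ rounds, with $Y_0=1$. Let $\tau$ be the first $l<k$ for which the test made on $Y_l$ says stop or is wrong, and let $\tau=k$ if there is none. Then $(Y_{l\wedge\tau})$ is a martingale.

On $\{\tau>l\}$ we have $a-\delta<Y_l<b+\delta$. On this event the next increment has conditional variance $Y_l/(s\kappa)\ge a/(2L\kappa)$ and conditional fourth moment at most $C\kappa^{-2}$. So the largest absolute increment $\Delta$ up to time $\tau$ satisfies
\[
\E\Delta^4\le Ck\kappa^{-2}\to0\qquad\text{as }\kappa\to\infty .
\]
Since $Y_\tau\le b+\delta+\Delta$, we get $\E Y_\tau^2\le C$. Summing the conditional variances gives $\E\tau\le C\kappa$, and hence $\PP(\tau=k)\to0$. The probability of any wrong test is at most $1/\kappa$.

With probability tending to one, therefore, $\tau<k$ and the test on $Y_\tau$ says stop without being wrong. On this event $Y_k=Y_\tau$, and $Y_\tau$ is within $\delta+\Delta$ of $\{a,b\}$. As $Y_\tau$ is bounded in $L^2$ and has unit mean, it converges in law to $\nu_{a,b}$, and so does $Y_k$. All bounds are uniform in $s$, so this holds along any sequence of values of $s$. Since $\E Y_k=1$, we conclude that $\sup_s\dw(\Pi^s,\nu_{a,b})\to0$.
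\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
Finitely supported laws are dense in $\mathcal Q$. Each of them is a finite mixture of unit mean laws with at most two atoms, and these are limits of laws $\nu_{a,b}$. Approximate $Q^s$ in this way on a fine grid of values of $s$, and interpolate linearly. By uniform continuity and the convexity of $\dw$, we obtain a continuous family of probability vectors $p(s)$ with
\[
\sup_{s\in[1,L]}\dw\Big(Q^s,\sum_{j=1}^Jp_j(s)\nu_{a_j,b_j}\Big)\le\eta/4 .
\]

Our program first draws the coins which determine $I_m$ in Lemma \ref{lem:factory}. It then runs the programs of Lemma \ref{lem:twopoint} for $j=1,\dots,J$ in turn, adding the condition $I_m=j$ to every use of (iii) in the $j$th. If $m$ is large and these programs are accurate enough, then $\sup_s\dw(\Pi^s,Q^s)\le\eta/2$. This fixes $\Ss$ and $T$.

If the conclusion failed for infinitely many $n$, there would be a sequence with $n\to\infty$, $N/n\to s\in[1,L]$ and $\dw(Q_N,Q^{N/n})>\eta$. But $Q_N\to\Pi^s$ by Lemma \ref{lem:execute} and $Q^{N/n}\to Q^s$, which is a contradiction.
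\end{proof}

\section{Proofs by genealogical arguments}\label{sec:genealogy}

Throughout this section $\varepsilon:=1/N$.

\subsection{Two coalescing lines}
For $B\subset\{1,\dots,T\}$ define a pair of processes as follows. The first, $\zeta$, is the Markov chain of the model. The second satisfies $\zeta_t'=\zeta_t$ for $t\in B$. For $t\notin B$, $\zeta'_t$ is drawn independently from $M_t(\zeta_{t-1}',\cdot)$, or from $M_1$ if $t=1$. The formula of \cite{CDG} reads
\[
\E\hat Z_T^2=\sum_B\varepsilon^{|B|}(1-\varepsilon)^{T-|B|}\mu_B,\qquad
\mu_B:=\E\prod_{t=1}^TG_t(\zeta_t)G_t(\zeta_t').
\]
Since $\mu_\emptyset=Z^2$, the coefficients in \eqref{eq:bernstein} are $C_j=\sum_{|B|=j}(\mu_B/\mu_\emptyset-1)$.

\begin{proof}[Proof of Theorem \ref{thm:var}(a)]
We let a parameter $\Lambda$ tend to infinity, and use two ingredients. A \emph{lottery at time $t$} is a freshly drawn component of the state which makes $G_t=\Lambda$ with probability $1/\Lambda$, and $G_t=1$ otherwise. This potential has mean at most $2$ and second moment $\Lambda+O(1)$. A \emph{decoy at time $u$} sets $G_u=\Lambda$ and $G_{u+1}=1/\Lambda$. All unspecified potentials equal one.

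At time $1$ the chain chooses a branch in $\{0,\dots,T\}$, which it keeps.
\begin{itemize}
\item Branch $1$ has probability $c_1/\Lambda$ and a decoy at time $T-1$.
\item Branch $j$, for $2\le j<T$, has probability $4c_j\Lambda^{-j}$. Put $u_j=T-j+1\ge2$. At time $2$ a fair coin, recorded in the state, selects either a decoy at time $u_j$ or lotteries at the $j-1$ times $u_j+1,\dots,T$.
\item Branch $T$ has probability $c_T\Lambda^{-T}$ and lotteries at all times.
\item Branch $0$ has the remaining probability.
\end{itemize}
Let $B_1=\{T\}$, $B_j=\{1\}\cup\{u_j+1,\dots,T\}$ for $2\le j<T$, and $B_T=\{1,\dots,T\}$, so that $|B_j|=j$. We claim that
\begin{equation}\label{eq:muB}
\mu_B\to1+\sum_{j=1}^Tc_j\mathbb I\{B=B_j\}.
\end{equation}

Condition on the branches and the fair coins. A lottery of $\zeta$ at a time in $B$ contributes a factor $\Lambda+O(1)$, and all other lotteries contribute $O(1)$. The decoy potentials of $\zeta$ cancel. Those of $\zeta'$ have product at most $\Lambda$. This product exceeds one only if $\zeta'$ is on a decoy at some time $u$ and leaves it by joining $\zeta$ at time $u+1$. We call this an escape. No escape is possible once the two processes have been joined at a time $t\ge2$.

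Suppose that $1\in B$, so that the two processes use the same branch. Branch $0$ contributes $1+o(1)$ to $\mu_B$, branch $1$ contributes $O(1/\Lambda)$, and branch $T$ contributes $c_T\mathbb I\{B=B_T\}+o(1)$. Branch $j$, with $2\le j<T$, contributes $o(1)$ unless all its $j-1$ lottery times are in $B$ and there is an escape. This forces $B=B_j$. In that case $\zeta$ takes the lotteries and $\zeta'$ takes the decoy with probability $1/4$, and the contribution tends to $c_j$.

Suppose that $1\notin B$, so that the initial branches $j$ and $j'$ of $\zeta$ and $\zeta'$ are independent. An escape requires $j'\ge1$, which has probability $O(1/\Lambda)$. If $j\ge1$, then $\zeta$ has at most $j-1$ lotteries at times in $B$, so the contribution is $O(\Lambda^{-j}\Lambda^{j-1})=o(1)$. If $j=0$, then $j'=0$ contributes $1+o(1)$, $j'\ge2$ contributes $O(\Lambda^{-2}\Lambda)$, and $j'=1$ contributes $c_1\mathbb I\{B=B_1\}+o(1)$.

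This proves \eqref{eq:muB}. Hence $Z\to1$ and $C_j\to c_j$. For fixed $N$, all particles start in branch $0$ with probability tending to one. So $W_N\to1$ in probability, and in $L^1$ since $\E W_N=1$. The convergence in $L^1$ is uniform in $N$, because $\var(W_N)\le N^{-1}\sum_jC_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:var}(b)]
We may assume $\var_\pi(f)=1$, so that $\var(f,P)=1$. Write $W=W_N$ and $\chi(w)=\E\min\{w,W\}$. From weight $w$, a move is accepted with probability $\chi(w)/w$, and the new position is an independent draw from $\pi$. The autocovariance of $f$ at lag $k$ is therefore $\E[W(1-\chi(W)/W)^k]$. Summing, we obtain, as in \cite{Pitt},
\[
\var(f,\tilde P_N)=2\E[W^2/\chi(W)]-1 .
\]
Let $\delta_N=\E(1-W)_+=1-\chi(1)$. We have $(1-\delta_N)\min\{w,1\}\le\chi(w)\le\min\{w,1\}$, and $w^2\le w^2/\min\{w,1\}\le w^2+(1-w)_+$. Hence
\begin{equation}\label{eq:sandwich}
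1+\var(W_N)\le\frac{\var(f,\tilde P_N)+1}2\le\frac{1+\var(W_N)+\delta_N}{1-\delta_N}.
\end{equation}
In any model $\var(W_N)\to0$ as $N\to\infty$. So the two conditions hold for every model, and they are preserved by uniform limits.

Conversely, under these conditions there is a continuous $\phi:[0,1]\to[0,\infty)$ with $\phi(0)=0$ and $\phi(1/N)=(v_N-1)/2$. With $c_j=\binom Tj\phi(j/T)$ in place of $C_j$, the right-hand side of \eqref{eq:bernstein} is the $T$th Bernstein polynomial of $\phi$ at $1/N$. Choose $T$ large, and then apply part (a) with $\eta$ small. Both $\sup_N|\var(W_N)-\phi(1/N)|$ and $\sup_N\delta_N$ are then as small as we wish, and \eqref{eq:sandwich} concludes the proof.
\end{proof}

\subsection{Comparison with the neutral system}
We now prepare the proof of Theorem \ref{thm:exact}(a). Limits are taken along a sequence of models. Constants, including those implicit in $\asymp$, depend on $N$ only.

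Define $g_T=1$, $h_t=G_tg_t$ and $g_{t-1}=M_th_t$, so that $g_0=Z$. Let $\beta_t=1-M_{t+1}\big(\sqrt{h_{t+1}}\big)/\sqrt{g_t}\in[0,1]$ for $0\le t<T$, where $\beta_0$ is a number, and let $\beta_T=0$. With $D(a,b)=\min\{1,\log^2(a/b)\}$, set
\begin{align*}
\sigma_t(z,z')&:=D\big(G_t(z),G_t(z')\big)+D\big(h_t(z),h_t(z')\big)+\beta_t(z)+\beta_t(z'),\\
\Sigma_N&:=\beta_0+\sum_{t=1}^T\sum_{i,j=1}^N\sigma_t(\xi_t^i,\xi_t^j).
\end{align*}
We have $0\le\sigma_t\le4$ and, since $\sqrt D$ is a metric,
\begin{equation}\label{eq:triangle}
\sigma_t(z',z'')\le2\sigma_t(z,z')+2\sigma_t(z,z'').
\end{equation}
Let $\PP_N$ be the law of the particles in Algorithm \ref{alg:pf}. Let $\PP_N^0$ be their law in the \emph{neutral} system, in which parents are chosen uniformly.

\begin{lem}\label{lem:neutral}
The integer $N$ is exact if and only if $\Sigma_N\to0$ in $\PP_N^0$-probability.
\end{lem}

\begin{proof}
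Let $p_t$ and $\omega_t$ be the probability vectors on $\{1,\dots,N\}$ proportional to $G_t(\xi_t^i)$ and $h_t(\xi_t^i)$, and let $e$ be the uniform one. Let $H^2(p,p')=1-\sum_i\sqrt{p^ip'^i}$ be the squared Hellinger distance. Then
\begin{equation}\label{eq:HD}
H^2(p_t,e)\asymp\sum_{i,j}D\big(G_t(\xi_t^i),G_t(\xi_t^j)\big),
\end{equation}
and likewise for $\omega_t$ and $h_t$. Indeed, if all the log-ratios are at most one, both sides are comparable to $\sum_{i,j}(p_t^i-p_t^j)^2$. Otherwise both are comparable to one.

\emph{Step 1: increments of the estimator.}
Let $(\mathcal F_t)$ be the filtration of the particles. Under $\PP_N$, put $Y_t^i=h_t(\xi_t^i)/\E[h_t(\xi_t^i)\mid\mathcal F_{t-1}]$ and $\ell_t=N^{-1}\sum_iY_t^i$. Telescoping gives $W_N=\prod_t\ell_t$. Consider the convex function $\psi(u)=\frac12(1-\sqrt u)^2$, which satisfies $\psi\big(1+(u-1)/N\big)\ge\psi(u)/(4N^2)$. With $y_t:=\E[\psi(Y_t^1)\mid\mathcal F_{t-1}]$, Jensen's inequality, applied conditionally on $Y_t^1$ for the lower bound, gives
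\[
\frac{y_t}{4N^2}\le\E[\psi(\ell_t)\mid\mathcal F_{t-1}]=1-\E\big[\sqrt{\ell_t}\mid\mathcal F_{t-1}\big]\le y_t .
\]
By Lemma \ref{lem:hellinger} in Appendix \ref{app:hellinger}, $N$ is exact if and only if $\sum_ty_t\to0$ in $\PP_N$-probability. Since $\omega_t^i$ is proportional to $p_t^ig_t(\xi_t^i)$, direct calculation gives $y_1=\beta_0$ and, with $y_{T+1}:=0$,
\begin{equation}\label{eq:y}
y_{t+1}=H^2(p_t,\omega_t)+\sum_i\sqrt{p_t^i\omega_t^i}\,\beta_t(\xi_t^i),\qquad1\le t\le T .
\end{equation}

\emph{Step 2: $N$ is exact if and only if $\Sigma_N\to0$ in $\PP_N$-probability.}
By \eqref{eq:HD}, \eqref{eq:y} and the triangle inequality for $H$, we have $\sum_ty_t\le C\Sigma_N$. Conversely, suppose that $\sum_ty_t\to0$ in probability. Since $D(u,1)\le C\psi(u)$,
\[
\E\big[D\big(h_t(\xi_t^i),h_t(\xi_t^j)\big)\mid\mathcal F_{t-1}\big]\le4\E[D(Y_t^1,1)\mid\mathcal F_{t-1}]\le Cy_t .
\]
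A sum of non-negative adapted variables tends to zero in probability if its compensator does, by Lenglart's inequality. Thus $\sum_tH^2(\omega_t,e)\to0$. By \eqref{eq:y}, also $\sum_tH^2(p_t,e)\to0$. In particular $\min_{t,i}\sqrt{p_t^i\omega_t^i}\to1/N$, and \eqref{eq:y} gives $\sum_{t,i}\beta_t(\xi_t^i)\to0$. Together with \eqref{eq:HD}, these limits show that $\Sigma_N\to0$.

\emph{Step 3: change of measure.}
The laws $\PP_N$ and $\PP_N^0$ are equivalent and agree at time $1$. The squared Hellinger distance between their transitions from time $t$ to $t+1$ is at most $NH^2(p_t,e)$. The sum of these distances is at most $C\Sigma_N$. Suppose that $\Sigma_N\to0$ in probability under one of the two laws. Lemma \ref{lem:hellinger}, applied to the density process of the other, shows that their total variation distance tends to zero. So $\Sigma_N\to0$ under both.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
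(a) We work in the neutral system with $N\ge2$. Choose a particle uniformly at time $T$, and relabel each generation so that its ancestor has index $1$. This does not change $\Sigma_N$. After relabelling, as in the conditional particle filter of \cite{ADH}, particle $1$ always has parent $1$, and the other particles choose their parents uniformly and independently. The line $\zeta=(\xi_t^1)_t$ is the Markov chain of the model, whatever the value of $N$.

Let $A_N=\sum_t\sigma_t(\xi_t^1,\xi_t^2)$. By \eqref{eq:triangle} and the exchangeability of the indices $2,\dots,N$, we have $\Sigma_N\to0$ in probability if and only if $\beta_0\to0$ and $A_N\to0$ in probability.

The most recent ancestor of $\xi_t^2$ on the line $\zeta$ lives at time $u\in\{1,\dots,t-1\}$ with probability $\varepsilon(1-\varepsilon)^{t-1-u}$. There is no such ancestor with probability $(1-\varepsilon)^{t-1}$. Hence
\begin{equation}\label{eq:aN}
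a_N:=\E[A_N\mid\zeta]=\sum_{t=1}^T\Big((1-\varepsilon)^{t-1}\varphi_{0,t}+\sum_{u=1}^{t-1}\varepsilon(1-\varepsilon)^{t-1-u}\varphi_{u,t}\Big).
\end{equation}
Here $\varphi_{u,t}\ge0$ is the integral of $\sigma_t(\zeta_t,\cdot)$ with respect to $M_{u+1}\cdots M_t(\zeta_u,\cdot)$, or to $M_1\cdots M_t$ if $u=0$. It does not depend on $N$. Comparing coefficients, we obtain
\begin{equation}\label{eq:compare}
a_n\le\frac Nn\,a_N\qquad\text{for }2\le n\le N\text{ and every path }\zeta .
\end{equation}

We claim that $A_N\to0$ in probability if and only if $a_N\to0$ in probability. The ``if'' part is the conditional Markov inequality. For the converse, condition on $\zeta$ and on the system up to time $t$, and let $t'\ge t$. With probability $(1-\varepsilon)^{t'-t}$, the particle $\xi_{t'}^2$ has no ancestor on $\zeta$ at times $t,\dots,t'-1$. In that case we bound $\sigma_{t'}$ by $4$. The remaining cases contribute terms which appear in \eqref{eq:aN}. So the conditional mean of $\sum_{t'\ge t}\sigma_{t'}(\xi_{t'}^1,\xi_{t'}^2)$ is at most $4N+a_N$, and
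\[
\E[A_N^2\mid\zeta]\le2a_N(4N+a_N).
\]
The Paley--Zygmund inequality gives $\PP(A_N\ge a_N/2\mid\zeta)\ge a_N/\big(8(4N+a_N)\big)$, which proves the claim.

Now let $N$ be exact. By Lemma \ref{lem:neutral} and the claim, $\beta_0\to0$ and $a_N\to0$ in probability. For $2\le n\le N$, \eqref{eq:compare} gives $a_n\to0$, and reversing the argument shows that $n$ is exact. For $n=1$ it suffices to note that $\Sigma_1=\beta_0+2\sum_t\beta_t(\zeta_t)\le\Sigma_N$.

(b) Take the models of Example \ref{ex:simple} and recall \eqref{eq:cliff}. The integrand in \eqref{eq:alpha} is at most $\min\{1,r(x,y)\}$, and converges to this value if $N\le n$. If $N>n$, it is at most $\sqrt{r(x,y)}\,(\E\sqrt{W_N})^2\to0$. Dominated convergence gives the limits of the acceptance rates. For $N>n$ it also shows that the Dirichlet form $\mathcal E_{\tilde P_N}(f)=\frac12\E[(f(X_1)-f(X_0))^2]$ tends to zero. We conclude by the inequality $\var(f,\tilde P_N)+\var_\pi(f)\ge2\var_\pi(f)^2/\mathcal E_{\tilde P_N}(f)$, which is Jensen's inequality for the spectral measure of $f$.
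\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Tuning by the acceptance rate}

\begin{cor}\label{cor:accept}
Fix $\pi$ and $q$. Let $A:[1,L]\to(0,1]$ be continuous and let $\eta>0$. For every large $n$ there is a model, with state space and horizon independent of $n$, such that
\[
\big|\alpha(\tilde P_N)-A(N/n)\,\alpha(P)\big|\le\eta\qquad\text{for all integers }N\in[n,Ln].
\]
\end{cor}

\begin{proof}
The weight law $Q^s=(1-A(s))\delta_0+A(s)\delta_{1/A(s)}$ gives acceptance rate $A(s)\alpha(P)$. Since $\int\pi(\ud x)q(x,\ud y)r(x,y)\le1$, the rate \eqref{eq:alpha} is a $2$-Lipschitz function of the common weight law. Apply Theorem \ref{thm:law}.
\end{proof}

The acceptance rate can thus cross any target in $(0,\alpha(P))$ arbitrarily many times. It can also fall from almost $\alpha(P)$ to almost zero when $N$ grows by one per cent. Adaptive rules of the kind suggested in \cite[Section 6.1]{AV} can therefore rely on monotonicity for PMMH only under assumptions on the model. The following common refinements of the filter do not remove the difficulty.

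\begin{prop}
Corollary \ref{cor:accept} also holds for residual and for stratified resampling. For these schemes and the multinomial one, it remains true if resampling takes place only when the effective sample size is below $cN$, for a fixed $c\in(0,1)$.
\end{prop}

\begin{proof}
For each of these schemes, $K_t(i)$ has the same conditional mean as before and is a sum of conditionally independent Bernoulli variables. Its variance is thus at most its mean. The cases $\lambda=0$ and $\lambda=\infty$ of \eqref{eq:three} remain valid, and so does the instruction Kill.

We obtain all the coins from the independent initial sample, by giving $m$ labels the mass $\gamma_1(i)=1/n$ at once. Their counts converge to independent $\mathrm{Poi}(s)$ variables. By Lemma \ref{lem:factory} and NOR gates, we then produce a label $i$ which is absent with a probability $p(s)$ satisfying $\sup_s|p(s)^2-A(s)|\le\eta/2$. We finish with $\mathrm{Kill}(i,o)$.

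When $N/n\to s$, the weight $W_N$ converges in law to a Bernoulli variable with mean $p(s)$. The variables $\min\{W,rU\}\le\sqrt{rWU}$ in \eqref{eq:alpha} are bounded in $L^2$ for each $r$. So their means converge to $p(s)^2\min\{1,r\}$, and $\alpha(\tilde P_N)\to p(s)^2\alpha(P)$. Uniformity in $N$ follows as in the proof of Theorem \ref{thm:law}.

For adaptive resampling, let $R_t$ stay unchanged when a resampling is skipped. Then \eqref{eq:static} still describes the filter and its estimator. Insert a step with default masses before every Kill. The following statements hold with probability tending to one. At every step, one label carries a fraction $1-o(1)$ of the weight, and one label owns a fraction $1-o(1)$ of the particles. If these labels differ, the effective sample size is $o(N)$ and resampling takes place. Hence $*$ owns almost all particles after each inserted step. The next instruction $\mathrm{Kill}(i,j)$ therefore triggers a resampling whenever $i$ is present, and has the same effect as before.
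\end{proof}

\subsection{Extremal behaviour for a given horizon}
For an average of independent copies, $\var(W_N)/\var(W_n)=n/N$. Theorem \ref{thm:var} gives the best possible bounds on this ratio for a particle filter.

\begin{cor}
Let $T\ge2$ and $2\le n<N$. Every model with horizon $T$ and $\var(W_n)>0$ satisfies
\[
\Big(\frac nN\Big)^T\le\frac{\var(W_N)}{\var(W_n)}\le\frac nN\Big(\frac{1-1/N}{1-1/n}\Big)^{T-1},
\]
and neither bound can be improved.
\end{cor}

\begin{proof}
The ratio of the $j$th terms in \eqref{eq:bernstein} decreases with $j$, and the two bounds are its values for $j=T$ and $j=1$. They are approached by taking $c$ to be a coordinate vector in Theorem \ref{thm:var}(a).
\end{proof}

In particular, one additional particle multiplies the variance by at most $\exp\big(T/(n^2-1)\big)$. For $n\ge2$, the collapse \eqref{eq:cliff} therefore needs a horizon much longer than $n^2$.

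\section{Discussion and perspectives}\label{sec:discussion}

The comparison theorem of \cite{AV} applies to any two estimators which are convex ordered, and for averages the order comes for free. We have seen that for particle filters neither this order nor any other non-trivial closed relation between $Q_n$ and $Q_{2n}$ holds for all models and all large $n$.

The usual diagnostics may also disagree with each other. Every term of \eqref{eq:bernstein} is non-increasing in $N$ for $N\ge T$. In the models of Corollary \ref{cor:accept} with $n\ge T$, the variance of the estimator thus improves with every added particle, while the acceptance rate follows an arbitrary curve. This is a strong form, within a single model, of the warning against variance comparisons given in \cite[Example 13]{AV}.

Our results concern the worst case. The potentials in Theorem \ref{thm:law} have ratios polynomial in $n$, and correspond to observations which are very unlikely under the model. Those of Example \ref{ex:simple} are bounded, but the hidden state is frozen for long periods. We do not know whether an approximate order holds for typical data from a well specified model.

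Two further questions remain. Theorem \ref{thm:law} separates particle numbers which differ by a fixed proportion, and it would be interesting to find the smallest gap $N-n$ at which the laws $Q_n$ and $Q_N$ become unrelated as $n\to\infty$. Theorem \ref{thm:exact}(a) is qualitative, and Theorem \ref{thm:law} shows that no quantitative version can depend on the ratio $N/n$ alone. The correct dependence on $N$ is unknown to us.

\appendix
\section{Martingales which stay close to one}\label{app:hellinger}

The following is a discrete time form of a classical criterion involving the Hellinger process \cite[Chapter V]{JS}. We include the short proof.

\begin{lem}\label{lem:hellinger}
Consider a sequence of positive martingales $(L_t)_{0\le t\le T}$ with $L_0=1$, where $T$ may vary along the sequence. Let $b_t=1-\E\big[\sqrt{L_t/L_{t-1}}\mid\mathcal F_{t-1}\big]\ge0$. Then $L_T\to1$ in probability, or equivalently in $L^1$, if and only if $\sum_tb_t\to0$ in probability.
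\end{lem}

\begin{proof}
The two modes of convergence agree because $L_T\ge0$ and $\E L_T=1$. For every stopping time $\tau\le T$,
\begin{equation}\label{eq:hell}
\tfrac12\E\big(1-\sqrt{L_\tau}\big)^2=1-\E\sqrt{L_\tau}=\E\sum_{t\le\tau}\sqrt{L_{t-1}}\,b_t .
\end{equation}
If $L_T\to1$ in $L^1$, then \eqref{eq:hell} with $\tau=T$ tends to zero, and $\min_tL_t\to1$ in probability by Doob's inequality. So $\sum_tb_t\to0$ in probability.

Conversely, fix $\eta>0$ and let $\tau$ be the largest $t\le T$ with $b_1+\dots+b_t\le\eta$. This is a stopping time because $(b_t)$ is predictable, and $\PP(\tau<T)\to0$. Doob's inequality gives $\E\max_t\sqrt{L_t}\le2$, so \eqref{eq:hell} is at most $2\eta$. Since $\eta$ is arbitrary, $L_T\to1$ in probability.
\end{proof}

\end{document}
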